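# Parallel and Serial Data Allocation for Switching Time Series: the Predictor Proliferation Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

When the number of sources of a switching time series is unknown, a new predictor is created whenever all existing predictors have error above a threshold. We ask whether this process ever stops. The answer depends on the mode of data allocation. Under *parallel* allocation it stops, and the total number of predictors has an exponential tail. This holds for every bounded convex family of Lipschitz least squares predictors, every bounded stationary time series driven by a Doeblin Markov chain, and every threshold above the error needed to fit a single block. Under *serial* allocation it need not stop. We construct one bounded, independent and identically distributed series on which, for every threshold in $(0,1]$, infinitely many predictors are created with probability as close to one as desired.

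## 1 Introduction

A *growing* data allocation scheme distributes incoming data blocks among predictors, retrains each predictor on its own data, and creates a new predictor for a block which none of them predicts well. Kehagias and Petridis [7] proposed two modes of allocation. In the parallel mode a block goes to the *best* predictor. In the serial mode it goes to the *first* predictor with error below a threshold. Their convergence theorems concern two predictors and give the same conclusions for both modes.

In this paper we ask whether the number of predictors remains finite, and whether the mode makes a difference. If predictors never moved, as in Hartigan's leader algorithm [5], finiteness would follow from a packing argument. But a retrained predictor may abandon the block which created it, and a similar block may then create another predictor.

Related questions appear in the clustering and neural network literature. MacQueen [9] described a k-means procedure which opens new clusters, but his convergence theory keeps their number fixed, as does the more recent theory of [3]. Moore [10] singled out finiteness of the number of clusters as a form of stability. Fuzzy ART [2] controls category proliferation by normalized inputs and monotone updates. DP-means [8] terminates on a finite dataset because it reassigns old data so as to decrease a fixed cost. These results do not cover input/output predictors trained on dependent data, and they do not separate the two modes.

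We borrow several ideas. The within-class sum of squares is the basic quantity of [9], and our first inequality is a relative of the follow-the-leader inequalities [6]. Condition **C2** is modelled on Bowen's specification property [1], and we verify it by a labelling argument of Seidenberg [11].

In Section 2 we state the problem and in Section 3 we discuss it informally. Section 4 gives the algorithms, Section 5 the results and Section 6 our conclusions. The proofs are in the Appendices.

## 2 The Predictor Proliferation Problem

The $t$-th data block is a pair $V_t=(U_t,Y_t)$. The vector $Y_t$ is to be predicted, and $U_t$ contains the earlier samples used to predict it. Blocks take values in a compact subset $\mathcal V$ of a Euclidean space. Predictors are chosen from a family $\mathcal P$, and the error of $f\in\mathcal P$ on $v=(u,y)$ is the Euclidean norm $|y-f(u)|$. We assume the following.

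**C0** The family $\mathcal P$ is convex, uniformly bounded, uniformly Lipschitz and closed under uniform convergence.

Examples are constant, linear and radial basis predictors with coefficients in a compact convex set. Another is the closure of the one-hidden-layer sigmoid networks of arbitrary width, with bounded hidden weights and a bound on the sum of the absolute output weights.

The error needed to fit a single block is
$$d_0=\max_{(u,y)\in\mathcal V}\ \min_{f\in\mathcal P}|y-f(u)|.$$
If $\mathcal P$ contains the sources, $d_0$ is at most the bound on the noise in a block. If it contains the constants in the range of $Y_t$, then $d_0=0$.

Let $K_t$ be the number of predictors at time $t$, and let $K_\infty=\lim K_t$. The problem is to decide whether $K_\infty<\infty$.

## 3 Emergence of New Predictors

This section is informal and is not used in the proofs.

### 3.1 Parallel Data Allocation

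A new predictor gains an advantage on the block which created it. In a time series that block usually cannot recur at once, and the intervening blocks may pull the predictor away. However, the predictor only receives blocks on which it is already the best. Its advantage can therefore move to other blocks, but cannot be spent. If the series happens to follow a cycle for a while, the accumulated advantage grows linearly, and the average error is permanently reduced. This can happen only a limited number of times.

### 3.2 Serial Data Allocation

Here a predictor sees only what its predecessors reject. Even if the first predictor converges, its small fluctuations decide which borderline data it rejects. The rejected data can then imitate a slowly switching series in which every switching pattern occurs. Such a series can drag the second predictor so that its own rejected data have the same property, and so on indefinitely.

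## 4 Data Allocation Algorithms

Both algorithms take a threshold $d>0$ and start with no predictors. For $t=1,2,\dots$ they perform the following steps.

1. Compute the error of every predictor on $V_t$.
2. If no error is less than $d$, create a predictor and assign $V_t$ to it.
3. Otherwise assign $V_t$
   - (**parallel**) to a predictor with the smallest error;
   - (**serial**) to the oldest predictor with error less than $d$.
4. Replace the receiving predictor by a member of $\mathcal P$ which minimizes the sum of squared errors on all blocks assigned to it.

Ties are broken by any measurable rule. Compared with [7], training is exact and immediate, and no data are discarded. For the parallel mode we use the creation rule suggested in Section 3.3 of [7], rather than the splitting rule of its Section 4.1. Thus the two algorithms differ only in step 3.

## 5 Convergence Results

### 5.1 Parallel Data Allocation

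#### 5.1.1 Some Important Processes

Let the blocks and the algorithm be adapted to a filtration $\mathcal F_t$. Let $\mu$ be a probability measure with support $\mathcal V$, and write $\mu\phi=\int\phi\,d\mu$. The *discrepancy* of the $n$ blocks after time $t$ is
$$D(t,n)=\sup_{\phi\ 1\text{-Lipschitz}}\Big|\frac1n\sum_{s=t+1}^{t+n}\phi(V_s)-\mu\phi\Big|.$$
A finite sequence $(v_s)$ is *$(q,\varepsilon)$-periodic* if $\sum_s|v_s-\bar v_s|\le\varepsilon$ for some sequence $(\bar v_s)$ in $\mathcal V$ of period $q$.

#### 5.1.2 Some Important Assumptions

**C1** There are $C_1,\alpha>0$ such that $E[D(t,n)\mid\mathcal F_t]\le C_1n^{-\alpha}$ for all $t,n$.

**C2** For every $\varepsilon>0$ there is $q$ such that for every $m$ there is $p>0$ with
$$\Pr\big(V_t,\dots,V_{t+mq-1}\text{ is }(q,\varepsilon)\text{-periodic}\mid\mathcal F_t\big)\ge p\quad\text{for all }t.$$

In other words, time averages converge at some polynomial rate, and the series always has some chance of nearly repeating a cycle through the current block.

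#### 5.1.3 Convergence Results

**Theorem 1.** *If **C0**, **C1**, **C2** hold and $d>d_0$, then there is $C<\infty$ such that under parallel data allocation*
$$\Pr(K_\infty>k)\le Ce^{-k/C}\qquad\text{for all }k.$$
*The same $C$ works if the threshold at time $t$ is any $\mathcal F_t$-measurable $d_t\ge d$.*

Hence, with probability one, every block after some finite time is predicted within the threshold. No separation of the sources is needed, and $\mathcal P$ may be infinite dimensional.

The condition on $d$ is sharp, apart from the case $d=d_0$. If $d<d_0$, a nonempty open set of blocks cannot be fitted by any predictor. By **C1** it is visited infinitely often, and each visit creates a predictor.

The next theorem provides series which satisfy the assumptions.

**Theorem 2.** *Conditions **C1** and **C2** hold in each of the following cases.*

1. *$V_t$ is a deterministic periodic sequence and $\mu$ is its distribution over a period.*
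2. *$V_t$ has law $\mu$ and is a bounded measurable function of the state $\xi_t$ of a stationary Markov chain on a standard Borel space. The kernel $P$ satisfies Doeblin's condition: $P^r(x,\cdot)\ge\beta\nu$ for all $x$, for some $r\geq 1$, $\beta>0$ and probability measure $\nu$.*

The first case is cyclic presentation of a finite dataset. The second includes bounded, uniformly ergodic nonlinear autoregressions with Markovian switching, where $\xi_t$ consists of the active source and the current block.

### 5.2 Serial Data Allocation

We now take the simplest setting. The $Y_t\in\mathbf R^3$ are independent with a compactly supported law $\mu$, so there is one constant source observed in noise. The family $\mathcal P$ consists of the constants in a ball containing the support. Each predictor is then the mean of its data, and $d_0=0$.

**Theorem 3.** *Let $\omega>0$.*

1. *There is a law $\mu$ such that, for every $d\in(0,1]$, serial data allocation has $\Pr(K_\infty=\infty)\ge1-\omega$.*
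2. *There is a law $\mu$ with mean zero and $|Y_t|<1$ almost surely such that, for $d=1$, serial data allocation has $\Pr(K_\infty=\infty)\ge1-\omega$.*

Part 1 shows that the failure cannot be removed by perturbing the threshold. Part 2 shows that it can occur even when the true source predicts every datum within the threshold. By Theorems 1 and 2, parallel allocation stops on both series for every $d>0$.

## 6 Conclusions

The two modes of data allocation behave differently once predictors can be created.

1. Parallel allocation limits the number of predictors without pruning or merging, for dependent data and for convex families of arbitrarily high dimension.
2. Serial allocation has no such guarantee, even for one constant source in bounded independent noise.

Several cases remain open. Theorem 1 does not cover networks of fixed width, which form a nonconvex family, or training sets of bounded size. Theorem 2 does not cover noise-free chaotic series. The laws in Theorem 3 are specially constructed, and we do not know whether such an example exists in dimension one.

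## Appendix A: Proof of Theorem 1

Choose $B\ge d$ bounding all errors, and put $\delta=d^2-d_0^2$. We rescale the metric on $\mathcal V$ so that every function $(u,y)\mapsto|y-f(u)|^2$, $f\in\mathcal P$, is 1-Lipschitz. This only changes the constants in **C1** and **C2**. Fix the $q$ given by **C2** for $\varepsilon=\delta/4$.

Let $f_k^t$ be the $k$-th predictor after step $t$. For $s\le t$ let $E_s^t=Y_s-f_k^t(U_s)$, where $k$ is the owner of block $s$. Put $S_0=0$, $\psi_0\equiv B^2$ and
$$S_t=\sum_{s\le t}|E_s^t|^2,\qquad \psi_t(u,y)=\min_k|y-f_k^t(u)|^2,$$
$$\sigma_t=\psi_{t-1}(V_t)-(S_t-S_{t-1}),\qquad h_{t,n}=\max(\psi_t,\dots,\psi_{t+n}).$$
The functions $\psi_t$ and $h_{t,n}$ are 1-Lipschitz with values in $[0,B^2]$, whatever the number of predictors.

**Lemma A1.** *We have $0\le\sigma_t\le B^2$, and $\sigma_t\ge\delta$ if a predictor is created at time $t$. For $0\le\tau<t$ and $n\ge1$,*
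$$\sum_{s=\tau+1}^t h_{t,n}(V_s)\le S_t-S_\tau+2B\sqrt{t-\tau}\sum_{j=t+1}^{t+n}\sqrt{\sigma_j}.\tag{1}$$
*Consequently,*
$$\mu h_{t,n}\le\frac{S_t-S_\tau}{t-\tau}+D(\tau,t-\tau)+\frac{2B^2n}{\sqrt{t-\tau}}.\tag{2}$$

*Proof.* At a creation, $\psi_{t-1}(V_t)\ge d^2$, $S_t-S_{t-1}\le d_0^2$, and the old errors do not change.

At any other step the receiving predictor has squared error exactly $\psi_{t-1}(V_t)$. This is the only place where parallel allocation is used. So $\sigma_t$ is the excess loss of the old predictor over the retrained one on the enlarged dataset. The new fitted values are the projection of the outputs onto a closed convex set. The Pythagorean inequality for this projection gives
$$\sum_{s<t}|E_s^t-E_s^{t-1}|^2\le\sigma_t,\tag{3}$$
which also holds at a creation.

Optimality at time $\tau$ gives $\sum_{s\le\tau}|E_s^t|^2\ge S_\tau$. Hence $\sum_{\tau<s\le t}|E_s^t|^2\le S_t-S_\tau$. In particular $S_t$ is nondecreasing and $\sigma_t\le B^2$. For $s\le t$,
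$$h_{t,n}(V_s)\le\max_{t\le j\le t+n}|E_s^j|^2\le|E_s^t|^2+2B\sum_{j=t+1}^{t+n}|E_s^j-E_s^{j-1}|.$$
Summing over $\tau<s\le t$ and using Cauchy–Schwarz and (3) gives (1). ∎

The next lemma shows that a creation followed by a cycle produces a gain $\gamma$. It is essential that $\gamma$ does not depend on the duration $n$ for which the gain must last.

**Lemma A2.** *There is $\gamma>0$ such that for every $n$ there is $m$ with the following property. If a predictor is created at time $\tau+1$ and $V_{\tau+1},\dots,V_{\tau+mq}$ is $(q,\delta/4)$-periodic, then*
$$\mu h_{\tau+mq,\,n}\le\mu h_{\tau,\,mq+n}-\gamma.$$

*Proof.* Let $(\bar v_s)$ be the periodic sequence and let $H=h_{\tau,mq+n}$. For $1\le j\le m$ put
$$g_j=-\frac\delta2+\sum_{s=\tau+1}^{\tau+jq}\big[H(\bar v_s)-\psi_{s-1}(\bar v_s)+\sigma_s\big].$$
Since $H\ge\psi_{s-1}$, $\sigma_s\ge0$ and $\sigma_{\tau+1}\ge\delta$, the $g_j$ are nondecreasing and $g_1\ge\delta/2$.

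Let $t=\tau+jq$. We have $\sum_{\tau<s\le t}[\psi_{s-1}(V_s)-\sigma_s]=S_t-S_\tau$. Replacing $V_s$ by $\bar v_s$, here and in (1), costs at most $\delta/4$ each time. Therefore, for every $l\ge1$,
$$g_j\le j\sum_{i=1}^q(H-h_{t,l})(\bar v_{\tau+i})+2B\sqrt{jq}\sum_{i=1}^l\sqrt{\sigma_{t+i}}.\tag{4}$$

Take $j<m$ and $l=q$. Since $h_{t,q}\ge\psi_{t+i-1}$, the first sum is at most $g_{j+1}-g_j$. The second is at most $\sqrt{q(g_{j+1}-g_j)}$. With $x_j=j(g_{j+1}-g_j)$ and $b=2Bq$ we obtain
$$g_j\le x_j+b\sqrt{x_j}.$$
It follows that $x_j\ge\theta_jg_j$, where $\theta_j=(1+b/\sqrt{g_j})^{-2}\in(0,1)$. Hence
$$g_{j+1}\ge g_j(1+\theta_j/j)\ge g_j(1+1/j)^{\theta_j}.$$

We use this inequality twice. First, $\theta_j\ge\theta_*=(1+b\sqrt{2/\delta})^{-2}$ gives $g_j\ge(\delta/2)j^{\theta_*}$. Next, $1-\theta_j\le2b/\sqrt{g_j}$ gives
$$\log\frac{g_m}{mg_1}\ge-\sum_{j<m}\frac{1-\theta_j}{j}\ge-2b\sqrt{2/\delta}\sum_{j\ge1}j^{-1-\theta_*/2}.$$
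So $g_m\ge cm$, where $c>0$ depends only on $B,q,\delta$.

Choose $m$ with $2B^2n\sqrt{q/m}\le c/2$, and apply (4) with $j=m$ and $l=n$. It shows that $H-h_{\tau+mq,n}\ge c/(2q)$ at some point of $\mathcal V$. This function is nonnegative and 2-Lipschitz. The lemma therefore holds with
$$\gamma=\frac c{4q}\,\inf_{v\in\mathcal V}\mu\{v':|v'-v|\le c/(8q)\},$$
which is positive because $\mathcal V$ is compact and is the support of $\mu$. ∎

We next show that a gain which lasts long enough is essentially permanent.

**Lemma A3.** *There are an integer $n$ and random variables $R_t\ge0$ with $E[R_t\mid\mathcal F_t]\le\gamma/8$ such that the following holds. For every $l$ there is a constant $T$ with*
$$\mu h_{\tau,l}\le\mu h_{t,n}+2R_t+\gamma/4\qquad\text{whenever }\tau\ge t+T.$$

*Proof.* Put $N_0=n$, $n_i=\lceil N_i^{1/4}\rceil$ and $N_{i+1}=N_i+n_i$. Define
$$e_i=D(t,N_i)+D(t+N_i,n_i)+\frac{2B^2n_i}{\sqrt{N_i}},\qquad R_t=D(t,n)+\sum_{i\ge0}\frac{n_i}{N_i}e_i.$$
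By **C1**, $E[e_i\mid\mathcal F_t]=O(N_i^{-a})$ with $a=\min(\alpha,1)/4$. Comparison with an integral gives $E[R_t\mid\mathcal F_t]=O(n^{-a})$, uniformly in $t$. Fix $n$ so that this is at most $\gamma/8$.

Let $A_i=(S_{t+N_i}-S_t)/N_i$. Since $S_s-S_{s-1}\le\psi_{s-1}(V_s)$, we have $A_0\le\mu h_{t,n}+D(t,n)$. For the same reason, and by (2),
$$\frac{S_{t+N_{i+1}}-S_{t+N_i}}{n_i}\le\mu h_{t+N_i,n_i}+D(t+N_i,n_i)\le A_i+e_i.$$
Thus $A_{i+1}\le A_i+n_ie_i/N_i$, and so $A_i\le\mu h_{t,n}+R_t$ for all $i$. Also $D(t,N_i)\le R_t$, because
$$N_iD(t,N_i)\le nD(t,n)+\sum_{j<i}n_jD(t+N_j,n_j).$$

If $N_i\le\tau-t<N_{i+1}$, then $h_{\tau,l}\le h_{t+N_i,\,n_i+l}$. By (2),
$$\mu h_{\tau,l}\le\mu h_{t,n}+2R_t+2B^2(n_i+l)/\sqrt{N_i}.$$
The last term is at most $\gamma/4$ when $\tau-t$ is large. ∎

*Proof of Theorem 1.* Fix, in this order, $\gamma$ from Lemma A2, $n$ from Lemma A3, $m$ from Lemma A2, $T$ for $l=mq+n$, and $p$ from **C2**.

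A *trial* starts at a creation time $\tau+1$ and ends at $t=\tau+mq$. It *succeeds* if its blocks are $(q,\delta/4)$-periodic. The first trial starts at time 1, and the next starts at the first creation after time $t+T$. Then $K_\infty$ is at most $mq+T$ times the number of trials.

Let $Q$ be the number of successes. Let $t_j$ be the stopping time at which the $j$-th successful trial ends, with $t_j=\infty$ if $Q<j$. If $t_{j+1}<\infty$, the last two lemmas give
$$\mu h_{t_{j+1},n}\le\mu h_{t_j,n}+2R_{t_j}-3\gamma/4.$$
Let $J=\lceil4B^2/\gamma\rceil$. Since $0\le h_{t,n}\le B^2$, the event $t_{j+J}<\infty$ implies
$$\sum_{i=j}^{j+J-1}R_{t_i}\mathbf 1(t_i<\infty)\ge J\gamma/4.$$
Given $\mathcal F_{t_j}$, the left side has expectation at most $J\gamma/8$. Markov's inequality gives $\Pr(Q\ge j+J)\le\frac12\Pr(Q\ge j)$, so $Q$ has an exponential tail.

By **C2**, each trial succeeds with conditional probability at least $p$. Comparison with a binomial variable gives
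$$\Pr(\text{at least }k\text{ trials})\le\Pr(Q\ge pk/2)+e^{-pk/8}.$$
This proves the bound. The threshold entered only through $\psi_{t-1}(V_t)\ge d^2$ at creations, so variable thresholds $d_t\ge d$ are covered. ∎

## Appendix B: Proof of Theorem 2

In case 1, $D(t,n)=O(1/n)$ and **C2** holds with $p=1$. Consider case 2. Let $\mathcal F_t$ be generated by the chain, and let $\pi$ be its stationary law. Doeblin's condition bounds the total variation distance between $P^j(x,\cdot)$ and $\pi$ by $(1-\beta)^{\lfloor j/r\rfloor}$.

**Condition C1.** By this bound, the frequency of a Borel set $A$ among $V_{t+1},\dots,V_{t+n}$ differs from $\mu(A)$ by $O(n^{-1/2})$ in conditional $L^2$ norm, uniformly in $A$ and $t$. Partition $\mathcal V\subset\mathbf R^k$ into $O(\varepsilon^{-k})$ sets of diameter at most $\varepsilon$. Then
$$E[D(t,n)\mid\mathcal F_t]=O(\varepsilon+\varepsilon^{-k}n^{-1/2}).$$
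Take $\varepsilon=n^{-1/(2k+2)}$.

**Condition C2.** Measure the distance between words of blocks by the sum of the distances between their letters. Partition $\mathcal V^r$ into finitely many cells $w$ of diameter at most $\varepsilon/2$. Put
$$Q_w(x,\cdot)=\Pr\nolimits_x\big((V_0,\dots,V_{r-1})\in w,\ \xi_r\in\cdot\big).$$
By the *density* of a measure we mean that of its $\nu$-absolutely continuous part. Let $A_w$ and $A_w^j$ be the sets where the densities of $\pi Q_w$ and $\nu P^jQ_w$, respectively, are positive. Since $\nu P^j\to\pi$ in total variation, we can fix $j$ with $\sum_w\nu(A_w\setminus A_w^j)<1/4$. Put $q=2r+j$.

Given $m$, partition $\mathcal V^q$ into finitely many cells $b$ of diameter at most $\varepsilon/(2m)$. A *$(b,w)$-word* is a word in $b$ whose last $r$ letters form a word in $w$. Cut $V_0,V_1,\dots$ into words of length $q$. Let $\phi_w(x)$ be the probability, starting from $x$, that the first $m$ words are $(b,w)$-words for one common $b$.

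*We claim that $\phi_w>0$ $\nu$-almost everywhere on $A_w^j$.* Let $l_b(x)$ be the largest $l\le m$ such that, starting from $x$, the first $l$ words are $(b,w)$-words with positive probability. If the claim fails, there is $Z\subset A_w^j$ with $\nu(Z)>0$ on which every $l_b$ is constant and less than $m$. For $x\in Z$,
$$P^{r+j}Q_w(x,Z)\ge\beta\,(\nu P^jQ_w)(Z)>0.$$
So for some $b$ the chain has positive probability of producing a $(b,w)$-word and arriving in $Z$. By the Markov property $l_b(x)\ge l_b(x)+1$, a contradiction.

By the claim, there is $p'>0$ such that $\bigcup_w(A_w\cap\{\phi_w<p'\})$ has $\nu$-measure at most $1/2$. Let $k_w(x,\cdot)$ be the density of $Q_w(x,\cdot)$. The measure $\pi Q_w$ is carried by the union of $A_w$ and a $\nu$-null set. Hence, for $\pi$-almost every $x$, $k_w(x,\cdot)$ vanishes outside $A_w$. Doeblin's condition gives $\sum_wk_w(x,\cdot)\ge\beta$. Therefore
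$$\sum_w\int Q_w(x,dz)\,\phi_w(z)\ge\beta p'/2.$$
The left side is the probability that the first $r$ blocks lie in some $w$ and are followed by $m$ $(b,w)$-words with a common $b$. On this event, extend the first of these $m$ words periodically in both directions. The total deviation is at most $\varepsilon/2+m\cdot\varepsilon/(2m)=\varepsilon$. This proves **C2**. ∎

## Appendix C: Proof of Theorem 3

Let $e=(0,0,1)$. Let $u_1,\dots,u_4$ be $(1,0,0)$, $(0,1,0)$, $(-1,0,0)$, $(0,-1,0)$, with indices taken modulo 4. The unit vectors $v_i=0.6u_i-0.8e$ form a square of side $\sqrt{0.72}<0.85$ and diagonal $1.2$.

### C.1 Rich Sequences

A point has *type $i$* if it is within $0.01$ of $v_i$. Consider a sequence of such points. A *run* is a nonempty string of consecutive terms of one type, whose length is at least 1000 times the number of all earlier terms. The sequence is *rich* if every finite word over $\{1,2,3,4\}$ is the list of types of some succession of adjacent runs.

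**Lemma C1.** *If $1\le d\le1.01$, serial data allocation creates infinitely many predictors on a rich sequence.*

*Proof.* The later predictors perform serial allocation on the terms rejected by the first. So it suffices to show that these terms form a rich sequence. The first predictor $c$ always lies within $0.01$ of the square. It has three properties.

(a) If $|c-v_i|\le0.96$ at the start of a run of type $i$, then $c$ stays in this ball, accepts the whole run, and ends within $0.02$ of $v_i$.

(b) If $|c-v_{i+2}|\le0.02$, it rejects every point of type $i$.

(c) After adjacent runs of types 1 and 2, $|c-v_2|\le0.02$.

To see (c), note that every point of the square is within $\sqrt{0.9}<0.95$ of $v_1$ or $v_2$. So $c$ starts within $0.96$ of one of them. In either case it is within $0.96$ of $v_2$ after the first run, by (a) or by convexity of that ball. Then (a) applies.

Given a target word, form an input word as follows. Begin with $1,2$. For each target letter $i$, append a path along the sides of the square from the current vertex of $c$ to $v_{i+2}$, and then append $i$. Runs spelling this input word occur somewhere in the sequence. After the first of them, the predictor rejects exactly the runs belonging to the target letters. These are adjacent in the rejected sequence. They are still runs there, because the number of earlier terms has not increased. ∎

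### C.2 The Basic Law

We fix a small $\eta\le0.01$, and then a much smaller $\varepsilon>0$. Define
$$r(s)=|v_i-se|=\sqrt{1+1.6s+s^2},\qquad F(s)=\exp\int_0^s\frac{\sqrt2}{r(x)}\,dx,\qquad n^\pm=\frac{e\pm u_1}{\sqrt2}.$$
Let $\mu_0$ be the sum of the following measures, divided by its total mass $F(\varepsilon)$.

1. Four *spokes* $(1-s)v_i$, $0\le s\le1$, each carrying $\varepsilon\sqrt s\,ds$.
2. An *anchor*, which is an atom of mass $1-8\varepsilon/3$. It is placed so that anchor and spokes together have mean zero. Its distance from the origin is $O(\varepsilon)$.
3. Two *arcs* $se+r(s)n^\pm$, $0\le s\le\varepsilon$, each carrying $\frac12F'(s)\,ds$.

Fix $\lambda\in(0,\varepsilon)$, and put $d=r(\lambda)$ and $c^*=\lambda e$. Define
$$\Theta(c)=\int_{|y-c|<d}(y-c^*)\,\mu_0(dy).$$

**Lemma C2.** *$\Theta(c^*)=0$, $\Theta$ is differentiable at $c^*$, and $\Theta$ is $0.48$-Lipschitz on $\{|c|\le\eta\}$. For such $c$, the acceptance balls of $c$ and $c^*$ differ by mass $O(|c-c^*|)$. The rejected part of spoke $i$ has type $i$, and its mass lies between positive constant multiples of $(|v_i-c|-d)_+^{3/2}$.*

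*Proof.* Let $|c|\le\eta$. The anchor is accepted. A spoke point can be rejected only if $s\le\eta$, and there its distance from $c$ has $s$-derivative $-1+O(\eta)$. This gives the last assertion. It also shows that the contribution of the spokes to $\Theta$ is $O(\varepsilon)$-Lipschitz and has derivative zero at $c^*$.

Along each arc, the distance from $c$ has $s$-derivative $2^{-1/2}+0.8+O(\eta)$. So the accepted part is an initial segment. Its endpoint is Lipschitz in $c$, is smooth near $c^*$, and equals $\lambda$ at $c^*$. This gives differentiability and the assertion about the acceptance balls.

The density on each arc is $2^{-1/2}+O(\varepsilon)$. Hence, almost everywhere, an arc contributes to the derivative of $\Theta$ either zero or
$$\kappa\,n^\pm(n^\pm)^{\mathsf T}+O(\eta),\qquad\kappa=\frac{2^{-1/2}}{2^{-1/2}+0.8}<0.47.$$
Since $n^+\perp n^-$, the Lipschitz bound follows.

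Finally, before normalization the mass accepted at $c^*$ is $F(\lambda)$. Since $rF'/\sqrt2=F$, its first moment is
$$e\int_0^\lambda\big(s+r(s)/\sqrt2\big)F'(s)\,ds=e\int_0^\lambda(sF)'\,ds=F(\lambda)c^*.$$
So $\Theta(c^*)=0$. ∎

### C.3 Fluctuations of the First Predictor

Let the data have law $\mu_0$. Let $c_t$ be the first predictor, $N_t$ the size of its dataset, and $X_t=N_t(c_t-c^*)$, with $X_0=0$. Put $a_t=\sqrt{t\log\log(t+16)}$.

Let $\Omega_0$ be the event that, for every $t$, at most $\eta t/2$ of the first $t$ data differ from the anchor. The maximal inequality for averages gives $\Pr(\Omega_0)\ge1-O(\varepsilon/\eta)\ge1-\omega$ for small $\varepsilon$. On $\Omega_0$, induction shows that the first predictor receives every anchor datum, $|c_t|\le\eta$, and $N_t\ge0.995t$.

We use two standard almost sure bounds for a martingale with bounded increments: $M_t=O(a_t)$ and $M_t=O(1+\langle M\rangle_t^{2/3})$. We also use Strassen's theorem [12], which passes to vector random walks by strong approximation [4].

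> Let $W_t$ have bounded, independent, identically distributed steps with mean zero and nonsingular covariance $\Sigma$. Almost surely, every absolutely continuous $\phi$ on $[0,1]$ with $\phi(0)=0$ and $\int_0^1|\Sigma^{-1/2}\phi'|^2\le2$ is a uniform limit point of $x\mapsto W_{\lfloor Tx\rfloor}/a_T$ as $T\to\infty$.

**Lemma C3.** *Almost surely on $\Omega_0$, $X_t=O(a_t)$ and $N_t/t\to\pi^*:=\mu_0\{|y-c^*|<d\}$. Moreover, let $\rho:[0,1]\to\mathbf R^3$ be Lipschitz with $\rho(0)=0$. Then there is $\theta>0$ such that, almost surely on $\Omega_0$, $\theta\rho$ is a uniform limit point of $x\mapsto X_{\lfloor Tx\rfloor}/a_T$.*

*Proof.* Let $W_t=\sum_{s\le t}(Y_s-c^*)\mathbf 1(|Y_s-c^*|<d)$. Its steps have mean zero by Lemma C2, and nonsingular covariance because of the spokes. On $\Omega_0$,
$$X_t=W_t+M_t+\sum_{1\le s<t}\Theta(c_s).$$
Here $M$ is a martingale with bounded increments, whose conditional variance at step $s+1$ is $O(|c_s-c^*|)$ on $\Omega_0$.

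We have $|\Theta(c_s)|\le0.49|X_s|/s$ and $\sum_{s<t}a_s/s\le2a_t$. Also $|W_t+M_t|\le Ca_t$ for a finite random $C$. Induction gives $|X_t|\le50Ca_t$.

It follows that $c_t\to c^*$ and $N_t/t\to\pi^*$. It also follows that $\langle M\rangle_t=O(a_t)$, so $M_t=o(a_t)$. With $J=\Theta'(c^*)/\pi^*$, which has norm at most $0.49$, we obtain
$$X_t=W_t+J\sum_{1\le s<t}\frac{X_s}{s}+o(a_t).\tag{5}$$

The function $\phi(x)=\rho(x)-J\int_0^x\rho(z)\,dz/z$ is Lipschitz. For small $\theta$, Strassen's theorem gives a sequence of times $T$ along which $W_{\lfloor Tx\rfloor}/a_T\to\theta\phi(x)$ uniformly. Along this sequence put
$$\Delta(x)=\limsup\big|X_{\lfloor Tx\rfloor}/a_T-\theta\rho(x)\big|.$$
Since $|X_{\lfloor Tx\rfloor}|/a_T\le50C\sqrt x$, equation (5) and the reverse Fatou lemma give $\Delta(x)\le0.49\int_0^x\Delta(z)\,dz/z$. The finite number $\sup_{x>0}\Delta(x)/\sqrt x$ is therefore at most $0.98$ times itself, so $\Delta=0$. By (5) and dominated convergence, the convergence is uniform. ∎

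**Lemma C4.** *Almost surely on $\Omega_0$, the spoke points rejected by the first predictor form a rich sequence.*

*Proof.* Fix a word $i_1,\dots,i_m$ and a large constant $\Gamma$. Put $x_j=\Gamma^{j-m}$ for $0\le j\le m$. Define $\rho(x)=-xe$ on $[0,x_0]$ and
$$\rho(x)=-x\big(e+k(x)u_{i_j}\big)\quad\text{on }[x_{j-1},x_j],$$
where $k$ is the symmetric tent function of height 2 on that interval. Take $\theta$ and the sequence of times $T$ from Lemma C3.

Expanding the distance to $v_i$ around $c^*$ gives
$$\frac T{a_T}\big(|v_i-c_{\lfloor Tx\rfloor}|-d\big)\longrightarrow\frac{\theta}{d\pi^*}\chi_i(x),\qquad\chi_i(x)=0.6\,k(x)\,u_i\cdot u_{i_j}-0.8-\lambda,$$
where $k=0$ on $[0,x_0]$. The convergence is uniform on compact subsets of $(0,1]$, and the left side is $O(x^{-1/2})$ for $x\ge1/T$.

On $[x_{j-1},x_j]$ we have $\chi_i\le-0.8$ for $i\ne i_j$. So for large $T$, all spoke points rejected during the corresponding time interval have type $i_j$.

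To count them, put $b_T=T(a_T/T)^{3/2}$, which tends to infinity. By Lemma C2 and dominated convergence, the conditional probabilities of rejecting a spoke point sum to $o(b_T)$ before time $Tx_0$. Over the $j$-th interval their sum lies between
$$C'\theta^{3/2}(x_j-x_{j-1})b_T\quad\text{and}\quad C''\theta^{3/2}(x_j-x_{j-1})b_T$$
for large $T$. The positive constants $C',C''$ do not depend on $\Gamma$, because $\chi_{i_j}$ is a tent of fixed shape with maximum $0.4-\lambda>0$.

By the martingale bound above, the actual numbers of rejections differ from these sums by $o(b_T)$. Choose $\Gamma$ with $C'(\Gamma-1)>2000C''$. Then, for large $T$, the rejections form adjacent runs of types $i_1,\dots,i_m$. There are countably many words, so the lemma follows. ∎

### C.4 Completion of the Proof

On $\Omega_0$, the first predictor rejects only arc points, whose third coordinate exceeds $0.7$, and spoke points whose third coordinate is below $-0.7$. A mean of points of one kind never accepts a point of the other kind. So the rejected spoke points undergo serial allocation by themselves. Lemmas C1 and C4 give
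$$\Pr(K_\infty=\infty)\ge1-\omega\quad\text{for the law }\mu_0\text{ and every }d\in(1,r(\varepsilon)).\tag{6}$$

**Part 1.** Choose $z<1$ with $z\,r(\varepsilon)>1$, and put $L=6/(1-z)$. Let $\mu_j$ be the image of $\mu_0$ under $y\mapsto z^j(y+Lu_1)$. The law $\mu=\sum_{j\ge1}2^{-j}\mu_j$ has compact support.

Every $d\in(0,1]$ belongs to an interval $(z^j,z^jr(\varepsilon))$ with $j\ge1$. The support of $\mu_0$ lies in the ball of radius 2. Hence, in the first coordinate, the support of $\mu_j$ is separated from the larger copies on one side, and from the smaller copies on the other, by gaps exceeding $2z^j>d$. By induction, no predictor ever holds data from two of these three groups.

The data from $\mu_j$ form an infinite independent sequence with law $\mu_j$, and they undergo serial allocation by themselves. After rescaling, (6) applies.

**Part 2.** Omit the arcs, so that anchor and spokes form a probability law with mean zero and $|Y_t|<1$ almost surely. Take $\lambda=0$, $c^*=0$ and $d=1$. Lemma C2 holds, now with $\Theta'(c^*)=0$. The proofs of Lemmas C3 and C4 are unchanged, and Lemma C1 gives the result. ∎
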